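# Proximity Without a Tracked Mean: The Sharp Distance from Kalman-Tuned Normalization to Batch Normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

A normalizer that tracks its statistics with a Kalman-tuned gain is known to stay within squared distance $r/\beta$ of batch normalization (BN), where $r$ is the noise it assumes and $\beta$ its averaging rate. That guarantee requires the stored mean to equal the incoming batch mean exactly. We remove this requirement in three ways. First, for the unchanged tracker on arbitrary bounded streams, we determine the worst single-step distance and the worst long-run distance. The upper and lower bounds match simultaneously in the noise, the averaging rate, the gain floor, the number of channels and the ranges of the mean and the scale. As $r\to0$, the long-run squared distance has order $r$ if the mean is constant, $\sqrt r$ if the variance is constant, and $1/\log(1/r)$ if both move. Second, changing only the innovation gives the bounds $(1-\alpha_{\min})r/\beta$ per step and $(1-\alpha_{\min})r$ in the long run for every input, and both constants are exact. Third, when batches carry fresh noise, the unchanged tracker is within expected squared distance $O(r^2)$ of BN, even if the drift depends on its own past outputs.

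## 1 Introduction

Batch normalization (BN) standardizes each channel with the statistics of the current batch (Ioffe & Szegedy, 2015). These statistics are noisy, so many normalizers carry information from earlier batches, in training (Ioffe, 2017; Chiley et al., 2019; Yong et al., 2020) and at test time (Hong et al., 2023). Such a layer needs a rule for how quickly to forget, and that rule governs how far its output can move from BN's.

Anonymous (2027) places BN at the unit-gain corner of a family of trackers and derives a member, GFN-2, whose gain compares recent innovations with an assumed noise $r$. The main result there, Theorem 8, bounds the channel-RMS distance between the log-scales of GFN-2 and BN by $\sqrt{r/\beta}$. The bound applies at steps where the mean is *tracked*, meaning that in every channel the stored mean equals the new batch mean. The authors list this hypothesis as a limitation, and any sampling noise in the batch mean violates it.

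How far can the tracker move from BN when the mean is free? The difficulty is that its innovation measures only the second moment about the stored mean. A shifted mean can be offset by a smaller variance, and the gain then stays low while both states are wrong. Moreover, the scale update absorbs part of each mean error, which hides later ones.

This paper settles the question for bounded streams, and the analysis has three parts.

(i) We find the worst-case distance of GFN-2 from BN, per step and in the long run, up to constants independent of all its hyperparameters (Theorem 2). The distance counts the mean as well as the scale. The order $r/\beta$ of the earlier theorem is the special case of a constant mean.

(ii) We give an innovation in which the two errors cannot cancel. The resulting tracker coincides with GFN-2 when the mean is tracked throughout, and it satisfies the earlier bounds on every input, along with a long-run bound free of $\beta$ (Theorem 3).

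(iii) For the unchanged GFN-2 on noisy streams, the RMS distance improves from order $\sqrt r$ to order $r$ (Theorem 4).

The telescoping argument of Section 3 and the small-ball estimate behind (iii) adapt standard tools. The main new ingredients are a cutoff argument that limits how often a mean error can be hidden, and a cycle of inputs that attains this limit. Together the results show that the assumed noise alone caps the distance only when the innovation registers both errors.

## 2 The tracker and its distance from BN

We first restate GFN-2. A layer has $C$ channels. Operations act channelwise, $\langle x\rangle$ is the average over channels, and $\|x\|=\langle x^2\rangle^{1/2}$. Batch $t$ has mean $m_t$ and variance $v_t$, and we put $\sigma_t=\sqrt{v_t+\epsilon}>0$ and $\lambda_t=\log\sigma_t$. The tracker stores an estimate $\mu_t$ of $m_t$ and an estimate $p_t$ of $\lambda_t$. The log-scale of Anonymous (2027) is $s_t=-p_t$.

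Fix $r>0$, an averaging rate $\beta\in(0,\frac12]$ and a gain floor $a=\alpha_{\min}\in(0,\frac12]$. Write $\bar g=1-a$ and $\ell(x)=\frac12\log(1+x^2)$. The errors before the update and the innovation are

$$d_t=\frac{m_t-\mu_{t-1}}{\sigma_t},\qquad u_t=\lambda_t-p_{t-1},\qquad \nu_t=u_t+\ell(d_t). \tag{1}$$

Starting from $S_0=r$, the layer computes one gain $\alpha_t$ for all channels and updates its states:

$$S_t=(1-\beta)S_{t-1}+\beta\|\nu_t\|^2,\qquad g_t=1-\alpha_t=\min\{\bar g,\ r/S_t\}, \tag{2}$$

$$\mu_t=g_t\mu_{t-1}+\alpha_tm_t,\qquad p_t=g_tp_{t-1}+\alpha_t\big(\lambda_t+\ell(g_td_t)\big). \tag{3}$$

It then normalizes the pre-activations as $(\boldsymbol z_t-\mu_t)e^{-p_t}$. Its departures from BN in mean and log-scale are

$$M_t=\frac{m_t-\mu_t}{\sigma_t}=g_td_t,\qquad D_t=\lambda_t-p_t=g_tu_t-\alpha_t\ell(g_td_t), \tag{4}$$

as in Theorem 8(a) of Anonymous (2027). We study the full squared distance

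$$\Delta_t^2=\|D_t\|^2+\|M_t\|^2 .$$

This quantity controls the output, which equals $e^{D_t}(\mathrm{BN}(\boldsymbol z_t)+M_t)$. In one channel, the mean squared difference from BN's output is $(e^{D_t}-1)^2v_t/\sigma_t^2+e^{2D_t}M_t^2$. It lies between $e^{2D_t}M_t^2$ and $e^{2|D_t|}(D_t^2+M_t^2)$.

For long-run averages we write $\operatorname{av}x_t=\limsup_{T\to\infty}\frac1T\sum_{t=1}^Tx_t$.

## 3 What the gain rule controls

Everything below rests on a property of (2) that holds whatever is fed into it.

**Lemma 1 (Residual energy).** Let $N_t\ge0$ be any sequence, $S_0>0$, $S_t=(1-\beta)S_{t-1}+\beta N_t^2$ and $g_t=\min\{\bar g,r/S_t\}$. For every step $t$ and every interval $I$ of steps,

$$g_t^2N_t^2\le\min\Big\{\frac{\bar gr}{\beta},\ \frac{r^2}{4\beta(1-\beta)S_{t-1}}\Big\}, \tag{5}$$

$$\sum_{t\in I}g_t^2N_t^2\le r\sum_{t\in I}g_t+\frac{2\bar gr}{\beta}\le\bar gr\Big(|I|+\frac2\beta\Big). \tag{6}$$

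*Proof.* The first bound in (5) follows from $\beta N_t^2\le S_t$ and $g_t^2S_t\le rg_t$. The second follows from $S_t^2\ge4\beta(1-\beta)S_{t-1}N_t^2$.

The function $G(x)=\int_0^x\min\{\bar g,r/y\}^2dy$ is concave, takes values in $[0,2\bar gr]$, and has $G'(S_t)=g_t^2$. Hence

$$g_t^2N_t^2=g_t^2S_t+\tfrac{1-\beta}{\beta}g_t^2(S_t-S_{t-1})\le rg_t+\tfrac{1-\beta}{\beta}\big(G(S_t)-G(S_{t-1})\big).$$

Summing over $I$ gives (6). □

When the mean is tracked, $\Delta_t=g_t\|\nu_t\|$, and (5) is Theorem 8(b,c) of Anonymous (2027) with a slightly better first constant. Inequality (6) adds that the factor $1/\beta$ is paid only once per interval. At the default $\beta=a=0.05$, the long-run RMS distance with a tracked mean is at most $0.98\sqrt r$, compared with the per-step bounds $4.5\sqrt r$ and $2.3\sqrt r$.

## 4 Free means, hidden errors, and the sharp distance

We now let the mean move, first stating the result and then explaining its terms.

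**Bounded streams.** An *$(A,L)$-stream* is an input sequence and initial state such that, in every channel,

$$m_t,\ \mu_0\in[0,A],\qquad \lambda_t,\ p_0\in[0,L].$$

The recursion commutes with shifting the means and with changing the unit of a channel. So every stream with bounded activations and $\epsilon>0$ has this form for some $A$ and $L$. Here $A$ is the range of the mean in units of the smallest standard deviation, and $L$ is the range of the log standard deviation. Define the worst single-step and long-run distances

$$\mathsf P=\sup\ \sup_t\Delta_t^2,\qquad \mathsf Q=\sup\ \operatorname{av}\Delta_t^2,$$

with outer suprema over all $(A,L)$-streams. We fix $K\ge1$ and take $A,L\in[0,K]$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend on $K$ only.

**Theorem 2 (Sharp distance from the deadbeat solve).** For GFN-2, uniformly over $r>0$, $a,\beta\in(0,\frac12]$, $A,L\in[0,K]$ and $C\ge1$,

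$$\mathsf P\asymp\min\Big\{L^2,\frac r\beta\Big\}+\min\Big\{A^2,\ \sqrt{\frac r\beta}+\frac{\sqrt r}{a}+L\Big\}, \tag{7}$$

$$\mathsf Q\asymp\min\{L^2,r\}+\min\Big\{A^2,\ \frac{\sqrt r}{a}+\frac{L}{1+a^2\tau}\Big\}, \tag{8}$$

where

$$\tau=\frac1\beta\log(1+k_0),\qquad k_0=\Big(\frac{\beta L}{\sqrt r}\Big)^{1/2}.$$

The proof is in Appendices A.1 and A.2. In each formula the first term is the distance when the mean is constant, and the second is the cost of letting it move. The lower bounds on the second term come from $M_t$, so they also hold for the normalized output.

**Where the terms come from.** A small mean error $d$ enters the innovation only as $d^2/2$. An innovation of size $\sqrt r$, which the rule treats as noise, therefore permits $d^2$ of order $\sqrt r$. The scale state absorbs most of this contribution, which raises the permitted level to $\sqrt r/a$.

If the variance also moves, the input can hide a mean error by lowering the variance. Doing so lowers $p_t$, which can fall by about $L$ before it must be raised again. Raising it quickly takes large innovations, which lift the gain, and the gain needs time to return to its floor. The quantity $\tau$ is the order of this recovery time.

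**Small assumed noise.** Table 1 lists the limiting regimes.

Table 1: Squared distance from BN for sufficiently small $r$, with the other parameters fixed. Theorem 8 of Anonymous (2027) gives the upper bound $r/\beta$ in the first row and does not apply to the others.

| Input | Tracker | Worst step | Long-run average |
|---|---|---|---|
| Constant mean ($A=0<L$) | GFN-2 | $\bar gr/\beta$ | $\bar gr$ |
| Constant variance ($L=0<A$) | GFN-2 | $\asymp\sqrt{r/\beta}+\sqrt r/a$ | $\asymp\sqrt r/a$ |
| Both move ($A,L>0$) | GFN-2 | $\asymp\min\{A^2,L\}$ | $\asymp\beta L/(a^2\log(1/r))$ |
| Arbitrary (Theorem 3) | Joint innovation | $\bar gr/\beta$ | $\bar gr$ |
| Bounded with fresh noise (Theorem 4), in expectation | GFN-2 | $O(r^2)$ | $O(r^2)$ |

Thus GFN-2 converges to BN in time average on every bounded stream as $r\to0$, but in the worst case only logarithmically. When both statistics move, no per-step bound tends to zero, even for the log-scale alone (Appendix A.2). Formula (7) also shows how far the tracked-mean hypothesis can be relaxed: as $r/\beta\to0$, we have $\mathsf P=O(r/\beta)$ if and only if $A=O(\sqrt{r/\beta})$.

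## 5 A joint innovation suggested by the analysis

The slow rates arise because $u_t$ can cancel $\ell(d_t)$, and because $\ell$ is flat at zero. Both causes disappear if we replace $\|\nu_t\|^2$ in (2) by

$$N_t^2=\Big\langle\big(|u_t|+\tfrac12\min\{|d_t|,d_t^2\}\big)^2+d_t^2\Big\rangle. \tag{9}$$

For small errors this is $\|u_t\|^2+\|d_t\|^2$ to leading order, and for $d_t=0$ it is exactly $\|\nu_t\|^2$. The update (3) is unchanged, and no further state or pass over the batch is needed.

**Theorem 3 (Proximity for every input).** With (9) in the gain rule, for every initial $(\mu_0,p_0)$ and every input sequence, bounded or not:

(a) $\Delta_t^2\le\bar gr/\beta$ at every step, and $\Delta_t^2\le r/(4\beta(1-\beta))$ whenever $S_{t-1}\ge r$;

(b) $\sum_{t\in I}\Delta_t^2\le\bar gr(|I|+2/\beta)$ for every interval $I$;

(c) the suprema of $\sup_t\Delta_t^2$ and of $\operatorname{av}\Delta_t^2$ over all inputs are exactly $\bar gr/\beta$ and $\bar gr$.

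So the earlier bounds now hold with no hypothesis on the mean, and they cover the mean error too (proof in Appendix A.3). The bounds (a) and (b) remain valid if the rule uses a varying noise $r_t\in(0,r]$, since this only lowers $g_t$ for a given $S_t$.

## 6 Noisy batches

The inputs that attain Theorem 2 place each innovation precisely, which sampling noise prevents. We return to the unchanged GFN-2 and consider a random $(A,L)$-stream adapted to a filtration $(\mathcal F_t)$.

We say the stream has *fresh noise $R$* if, for every step $t$ and channel $c$, the law of $\lambda_{t,c}$ given $\mathcal F_{t-1}$ and $m_{t,c}$ has a density bounded by $R^{-1/2}$. In other words, the next log standard deviation cannot be predicted to an accuracy much better than $\sqrt R$. Channels may be dependent, and the law of each batch may depend on the whole past, including weight updates driven by the tracker.

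**Theorem 4 (Collapse under understated noise).** Run GFN-2 on an $(A,L)$-stream with fresh noise $R=\kappa r$, where $\kappa\ge1$. For $t\ge\lceil3/\beta\rceil$,

$$\mathbb E(1-\alpha_t)^2\lesssim\frac1{\kappa^2},\qquad \mathbb E\Delta_t^2\lesssim\frac{r}{\beta\kappa}+\frac{A^2}{\kappa^2}.$$

In the long run,

$$\operatorname{av}\mathbb E\Delta_t^2\lesssim\frac r\kappa+\frac{A^2}{\kappa^2}.$$

Whenever $A^2\le\sqrt R\le L$, some such stream attains the order of this last bound.

At a fixed true noise $R$, both distance bounds are proportional to $r^2$ (proof in Appendix A.4). Proposition 9 of Anonymous (2027) obtains $1-\alpha=1/(2\kappa-1)$ above the floor, for a stationary stream with a tracked mean and with $S_t$ replaced by its expectation. Theorem 4 gives an upper bound of the same order for the actual recursion, with a free mean and arbitrary bounded drift, when the noise is measured by a density bound.

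## 7 Related work

**Normalizers that track statistics.** The closest work is Anonymous (2027), to which the tracker, the identities (4) and the argument for (5) are due. That paper also refers to an appendix estimate of the mean-mismatch term, which was not available to us. Since Theorem 2 is two-sided, no estimate uniform over $(A,L)$-streams can have smaller order. Ma & Klabjan (2024) prove convergence of training with diminishing averaging weights, and Kimura (2025) derives a mean-square-optimal weight for test-time statistics. Letting a discrepancy in both mean and variance set the forgetting rate is an existing idea: MECTA uses a Kullback–Leibler divergence for this purpose (Hong et al., 2023). The contribution of (9) is a form for which the exact bounds hold.

**Filtering and adaptive step sizes.** Innovation-based tuning goes back to Mehra (1970), and Manton et al. (1998) use a James–Stein shrinkage gain in state estimation. Yasini & Pelckmans (2016) bound the worst-case prediction loss of a Kalman filter whose gain does not depend on the data. Our lower bounds follow the idea of stealthy attacks, which degrade a filter while keeping its innovations unremarkable (Bai et al., 2017). The proof of (6) is a bounded-potential variant of the telescoping used for Adam (Défossez et al., 2022, Lemma 5.2). The weight in Appendix A.1 adapts the classical logarithmic cutoff of analysis, and Appendix A.4 uses the standard tensorization of small-ball bounds (see Rudelson & Vershynin, 2008).

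## 8 Limitations and conclusion

**Limitations.** The results compare one layer with BN on the same input. They do not address accuracy, and we have not trained networks with (9). The constants in Theorems 2 and 4 depend on $K$ and are not optimized. The lower bounds use designed inputs, which need not arise in training, and the density hypothesis idealizes sampling from a finite dataset.

**Conclusion.** Formulas (7) and (8) give the worst-case distance of GFN-2 from BN on bounded streams with no tracked-mean hypothesis. A free mean can slow the long-run rate from $r$ to $1/\log(1/r)$. A joint innovation restores the rate $r$ for all inputs, and fresh noise gives the original tracker the rate $r^2$.

## A Proofs

We first record some facts about GFN-2 on an $(A,L)$-stream. Since (3) takes convex combinations,

$$\mu_t\in[0,A],\qquad |d_t|\le A,\qquad 0\le p_t\le L+A^2/2 .$$

Let $c_0=1/(1+K^2)$ and $h_t=\ell(d_t)-\ell(g_td_t)$. Concavity of $x\mapsto\log(1+x)$ gives

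$$\frac{(1-g_t^2)d_t^2}{2(1+d_t^2)}\le h_t\le(1-g_t^2)\ell(d_t).$$

Using also $x/(1+x)\le\log(1+x)\le x$, we obtain

$$\tfrac{c_0}2d_t^2\le\ell(d_t)\le\tfrac12d_t^2,\qquad c_0\alpha_t\ell(d_t)\le h_t\le2\alpha_t\ell(d_t). \tag{10}$$

The scale update can be written

$$p_t-p_{t-1}=\alpha_t(\nu_t-h_t). \tag{11}$$

Finally, (4) and the inequality $\ell(x)\le|x|/2$ give

$$D_t=g_t\nu_t-g_t\ell(d_t)-\alpha_t\ell(M_t),\qquad |D_t-g_t\nu_t|\le|M_t|. \tag{12}$$

### A.1 Upper bounds in Theorem 2

**Step 1: overshoot of the scale state.** Put $y_t=(p_t-L)^+$, so that $y_0=0$. In one channel let $\phi=\ell(g_td_t)/\ell(d_t)$, with $\phi=0$ if $d_t=0$, and let $\eta=\alpha_t(1-\phi)$. By (10), $\phi\le g_t^2/c_0$ and $c_0\alpha_t^2\le\eta\le1$. Substituting $\ell(d_t)=\nu_t+p_{t-1}-\lambda_t$ into (11) gives

$$p_t=(1-\eta)p_{t-1}+\eta\lambda_t+\alpha_t\phi\nu_t .$$

Since $\lambda_t\le L$, we have $y_t\le(1-\eta)y_{t-1}+\alpha_t\phi|\nu_t|$. Convexity of the square yields

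$$y_t^2\le(1-\eta)y_{t-1}^2+\frac{\alpha_t^2\phi^2\nu_t^2}{\eta}\le\gamma y_{t-1}^2+c_0^{-3}g_t^2\nu_t^2,\qquad \gamma=1-c_0a^2 .$$

Averaging over channels and time and applying (6), we get $\operatorname{av}\|y_t\|^2\lesssim r/a^2$.

Unrolling the same inequality gives $\|y_t\|^2\le c_0^{-3}\sum_{j=0}^{t-1}\gamma^jg_{t-j}^2\|\nu_{t-j}\|^2$. Write $\gamma^j=\sum_{n>j}(1-\gamma)\gamma^{n-1}$ and apply (6) to the last $\min\{n,t\}$ steps. Then

$$\|y_t\|^2\le c_0^{-3}\sum_{n\ge1}(1-\gamma)\gamma^{n-1}\,r\Big(n+\frac2\beta\Big)\lesssim\frac r{a^2}+\frac r\beta .$$

Now $\ell(d_t)\le|\nu_t|+L+y_{t-1}$, so (10) gives $\|M_t\|^2\lesssim g_t\|\nu_t\|+L+\|y_{t-1}\|$. Lemma 1 and Cauchy–Schwarz in time give

$$\sup_t\|M_t\|^2\lesssim\sqrt{\frac r\beta}+\frac{\sqrt r}a+L,\qquad \operatorname{av}\|M_t\|^2\lesssim\frac{\sqrt r}a+L. \tag{13}$$

**Step 2: the recovery time.** We improve the second bound to

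$$\operatorname{av}\|M_t\|^2\lesssim\frac{\sqrt r}a+\frac L{1+a^2\tau}. \tag{14}$$

If $L\le\sqrt r/a$, this follows from (13). Assume $L>\sqrt r/a$. Then Step 1 gives $\operatorname{av}\langle p_t\rangle\le L+\operatorname{av}\|y_t\|\lesssim L$.

Let $k=\max\{a,k_0\}$, $\theta=\log(1+k)$ and $x_t=(\bar gS_t/r-1)^+$. Then $g_t=\bar g/(1+x_t)$ and $\alpha_t=(a+x_t)/(1+x_t)$. Define the weight

$$w_t=\frac1\theta\log\Big(1+\frac{k^2}{\max\{x_t,k\}}\Big)\in(0,1].$$

It has three properties.

- (W1) $w_t\alpha_t^2\ge a^2g_t^2$. If $x_t\le k$, then $w_t=1$ and the claim is clear. Otherwise concavity gives $w_t\ge k/x_t$, so $w_t(a+x_t)^2\ge ka\ge a^2$, and we use $1/(1+x_t)\ge g_t$.
- (W2) $w_t\alpha_t\le2(a+k^2/\theta)g_t$. This follows from $w_t\le1$, $w_tx_t\le k^2/\theta$ and $1/(1+x_t)\le2g_t$.
- (W3) $w_{t+1}-w_t\le2\beta/\theta$. As a function of $\log S$, the weight is continuous and nonincreasing, and it is constant where $x\le k$. Where $x>k$, its slope has absolute value $\frac{k^2(1+x)}{\theta x(x+k^2)}\le\frac1\theta$. In one step $\log S$ falls by at most $-\log(1-\beta)\le2\beta$.

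By (10) and (11), $\frac12c_0^2\alpha_t^2d_t^2\le\alpha_th_t=\alpha_t\nu_t+p_{t-1}-p_t$. Multiply by $w_t$, average over channels, and use (W1) and (W2):

$$\tfrac12c_0^2a^2\|M_t\|^2\le2\Big(a+\frac{k^2}\theta\Big)g_t\|\nu_t\|+w_t\langle p_{t-1}-p_t\rangle .$$

Summation by parts, $p_t\ge0$ and (W3) give

$$\sum_{t=1}^Tw_t\langle p_{t-1}-p_t\rangle\le L+\frac{2\beta}\theta\sum_{t=1}^{T-1}\langle p_t\rangle .$$

Since $\operatorname{av}g_t\|\nu_t\|\le\sqrt r$ by (6), we obtain

$$a^2\operatorname{av}\|M_t\|^2\lesssim\Big(a+\frac{k^2}\theta\Big)\sqrt r+\frac{\beta L}\theta .$$

The last term is at most $L/\tau$ because $\theta\ge\beta\tau$. If $k=k_0$, then $k^2\sqrt r/\theta=L/\tau$. If $k=a$, then $k^2/\theta\le2a$. In both cases $\operatorname{av}\|M_t\|^2\lesssim\sqrt r/a+L/(a^2\tau)$. Taking the better of this bound and (13) proves (14).

**Step 3: the log-scale.** For (7), put $r'=r/\beta$ and read the following inequalities as suprema over $t$. For (8), put $r'=r$ and read them as long-run averages. Let $\Psi$ be the expression compared with $A^2$ in the relevant formula, and note that $\Psi\ge\sqrt{r'}$.

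Steps 1 and 2 and $|M_t|\le A$ give $\|M_t\|^2\lesssim\min\{A^2,\Psi\}$. From (12), Lemma 1 and $|D_t|\le L+A^2/2$,

$$\|D_t\|^2\lesssim\min\big\{r'+\min\{A^2,\Psi\},\ L^2+A^2\big\}.$$

If $A^2\le\Psi$, the right side is $\min\{r',L^2\}+A^2$. Otherwise $r'\le\Psi^2\le K^2\Psi$, and the right side is $\lesssim\Psi$. This proves both upper bounds. □

### A.2 Lower bounds in Theorem 2

We give all channels the same input, so we may take $C=1$. The tracker is deterministic, so choosing each batch from the current state defines a fixed stream.

Let $H=\ell(\frac12e^{-K}\min\{A,1\})\asymp A^2$. One endpoint of $[0,A]$ is at distance at least $A/2$ from $\mu_{t-1}$, and $\sigma_t\le e^K$. At each step we may therefore prescribe any $\lambda_t\in[0,L]$ and any value $\ell(d_t)\in[0,H]$.

These choices have $|d_t|\le1$, where $\ell$ is convex, so $\ell(g_td_t)\le g_t\ell(d_t)$. Whenever $S_t\le r/\bar g$, the gain is at its floor $a$, and

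$$M_t^2=\bar g^2d_t^2\ge\tfrac12\ell(d_t),\qquad a\,\ell(d_t)\le h_t\le2a\,\ell(d_t). \tag{15}$$

Since $\min\{A^2,x+y\}\le\min\{A^2,x\}+\min\{A^2,y\}$, it suffices to attain the terms of (7) and (8) separately.

**Stream 1: constant mean.** Take $d_t=0$. Then $p_t\in[0,L]$, and $|\nu_t|$ can be given any value in $[0,L/2]$ by choosing its sign suitably. Taking $|\nu_t|=\min\{L/2,\sqrt{r/\bar g}\}$ at every step keeps the gain at its floor, so

$$\mathsf Q\ge\min\{\bar g^2L^2/4,\ \bar gr\}.$$

Alternatively, take $\nu_t=0$ until $S_t$ is as small as desired. One innovation of any magnitude below $\min\{L/2,\sqrt{r/(\bar g\beta)}\}$ then leaves the gain at its floor. Hence

$$\mathsf P\ge\min\{\bar g^2L^2/4,\ \bar gr/\beta\}.$$

**Stream 2: one hidden shift.** Start from $p_0=L$, and use $\lambda_t=L$, $d_t=0$ until $S_t\le r/2$. At the next step choose

$$\ell(d_t)=\min\{H,\ L+\sqrt{r/(2\beta)}\},\qquad \lambda_t=(L-\ell(d_t))^+ .$$

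Then $\nu_t=(\ell(d_t)-L)^+\le\sqrt{r/(2\beta)}$, so $S_t\le r$. By (15), $\mathsf P\gtrsim\min\{A^2,L+\sqrt{r/\beta}\}$.

Choosing $\ell(d_t)=\min\{H,L\}$ instead gives $\nu_t=0$, and (12) gives $|D_t|\ge\frac12\min\{H,L\}$ for every $r$. This proves the claim about the log-scale in Section 4.

**Stream 3: constant variance.** Let $p_0=0$, $\lambda_t=0$ and $b=\min\{H,\sqrt r/(2a)\}$. Choose $\ell(d_t)=\min\{b,p_{t-1}+\sqrt r\}$. By (3), $p_t\le b$ for all $t$. Thus $\nu_t\in[0,\sqrt r]$ and the gain stays at its floor.

By (3) and (15), $p_t\ge(1-a)p_{t-1}+a(1-2a)\ell(d_t)$. Let $p_*$ and $\ell_*$ be the lower limits of $p_t$ and $\ell(d_t)$. Then

$$p_*\ge(1-2a)\ell_*,\qquad \ell_*=\min\{b,\ p_*+\sqrt r\}.$$

If $\ell_*<b$, these relations give $\ell_*\ge\sqrt r/(2a)\ge b$, a contradiction. So $\ell_*=b$, and (15) gives

$$\mathsf P\ge\mathsf Q\ge b/2\gtrsim\min\{A^2,\sqrt r/a\}.$$

This completes the proof of (7).

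**Stream 4: a cycle.** We may assume $A,L>0$. Now let $b=\min\{H,L/8\}$. To complete (8), it suffices to show

$$\mathsf Q\gtrsim\min\{b,\ L/(a^2\tau)\}. \tag{16}$$

If $b\le\sqrt r/a$, Stream 3 gives $\mathsf Q\gtrsim b$. So assume $\sqrt r<ab\le L/16$. Then $k_0\ge4\sqrt\beta\ge4\beta$, which implies $\tau\ge1$.

Take $p_0=0$. Each cycle starts with $S=r$ and $0\le p<L/4$, and has three phases.

*Raise the scale state.* Put $\zeta=2\sqrt r+\beta L/4\le L/4$. While $p_{t-1}<L/2$, choose $d_t=0$ and $\lambda_t=p_{t-1}+\zeta$. Then $\nu_t=\zeta$ and $p_t\le\lambda_t\le3L/4$. At the $j$th step of the phase,

$$S=r+(\zeta^2-r)\big(1-(1-\beta)^j\big)\ge r+3r(1-e^{-\beta j})\ge r\big(1+\min\{\beta j,1\}\big).$$

The gain is therefore at least $\frac12\min\{\beta j,1\}$. For $j\le n$ we have $\min\{\beta j,1\}\ge(j/n)\min\{\beta n,1\}$, so $n$ steps raise $p$ by at least $\frac14\zeta n\min\{\beta n,1\}$.

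Take $n=\lceil9\tau\rceil\le10\tau$ and $\xi=\min\{k_0,3\}$. Then $\beta n\ge9\log(1+\xi)\ge3\xi\ge\max\{\xi,\xi^2\}$. Hence

$$\beta n\min\{\beta n,1\}\ge\xi^2\ge\min\{k_0^2,8\}\ge2\beta L/\zeta .$$

So $n$ steps would raise $p$ by at least $L/2$, and the phase lasts at most $10\tau$ steps. Since $\beta n\le10k_0$, at its end

$$S/r\le1+\beta n\zeta^2/r\le1+10k_0(2+k_0^2/4)^2\le(1+k_0)^{40}=e^{40\beta\tau}.$$

*Let the gain fall.* While $S_{t-1}>r$, choose $d_t=0$ and $\lambda_t=p_{t-1}+\nu_t$, with $\nu_t\ge0$ given by $\beta\nu_t^2=(r-(1-\beta)S_{t-1})^+$. Then $S_t=\max\{(1-\beta)S_{t-1},r\}$, so $S$ returns to $r$ within $\lceil40\tau\rceil\le41\tau$ steps. The innovation vanishes except possibly at the last step, where it is at most $\sqrt r\le L/16$. Thus $\lambda_t$ and $p_t$ stay in $[L/2,13L/16]$.

*Hide mean errors.* While $p_{t-1}\ge L/4$, choose $\ell(d_t)=b$ and $\lambda_t=p_{t-1}+\sqrt r-b$. Then $\nu_t=\sqrt r$, so $S_t=r$ and the gain is at its floor. By (11), (15) and $ab>\sqrt r$, each step lowers $p$ by the same amount $a(h_t-\sqrt r)\in(0,2a^2b]$. In particular $\lambda_t\in[L/8,7L/8]$ is admissible. The phase is finite, lasts at least $L/(8a^2b)$ steps, and has $M_t^2\ge b/2$ throughout. It ends with $S=r$ and $0\le p<L/4$, so the next cycle can begin.

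The first two phases take at most $51\tau$ steps together. The average of $M_t^2$ over each cycle is therefore at least

$$\frac b2\cdot\frac1{1+408\,a^2b\tau/L}\gtrsim\min\Big\{b,\ \frac L{a^2\tau}\Big\}.$$

Taking averages up to the ends of cycles proves (16), and with it (8). □

### A.3 Proof of Theorem 3

The identities (4) hold for any choice of gain. Since $\ell(x)\le\frac12\min\{|x|,x^2\}$ and $g_t\le1$,

$$|D_t|\le g_t\big(|u_t|+\tfrac12\min\{|d_t|,d_t^2\}\big),\qquad |M_t|=g_t|d_t| .$$

Hence $\Delta_t\le g_tN_t$, and Lemma 1 gives (a) and (b). On Stream 1 the mean is tracked throughout, so the modified tracker coincides with GFN-2. That construction does not use the bound $K$, and taking $L$ large in it gives (c). □

### A.4 Proof of Theorem 4

**Upper bounds.** In one channel, given $\mathcal F_{t-1}$ and that channel's $m_t$,

$$\nu_t=\tfrac12\log\big(e^{2\lambda_t}+(m_t-\mu_{t-1})^2\big)-p_{t-1}$$

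is increasing in $\lambda_t\in[0,L]$, with slope $1/(1+d_t^2)\ge c_0$. So $\nu_{t,c}$ has conditional density at most $\Lambda=1/(c_0\sqrt R)$ given $\mathcal F_{t-1}$. For $x>0$ it follows that

$$\mathbb E\big[e^{-\nu_{t,c}^2/(2x)}\mid\mathcal F_{t-1}\big]\le\Lambda\sqrt{2\pi x}.$$

Let $n=\lceil3/\beta\rceil\ge6$, $t\ge n$ and $X_c=\frac1n\sum_{j=0}^{n-1}\nu_{t-j,c}^2$. Successive conditioning and Markov's inequality give

$$\mathbb P(X_c\le x)\le e^{n/2}\big(\Lambda\sqrt{2\pi x}\big)^n=(x/x_0)^{n/2},\qquad x_0=\frac1{2\pi e\Lambda^2}\asymp R .$$

Consequently

$$\mathbb EX_c^{-2}\le\int_0^\infty2x^{-3}\min\{1,(x/x_0)^3\}\,dx=3x_0^{-2}.$$

For $j<n$ we have $(1-\beta)^j\ge4^{-\beta j}\ge1/64$, and $\beta\ge3/n$. Thus $S_t\ge\frac3{64}\langle X\rangle$. Jensen's inequality over channels gives $\mathbb ES_t^{-2}\lesssim R^{-2}$, and hence $\mathbb Eg_t^2\lesssim\kappa^{-2}$.

By (12), $\Delta_t^2\le2g_t^2\|\nu_t\|^2+3A^2g_t^2$. The per-step bound follows from $g_t^2\|\nu_t\|^2\le r^2/(\beta S_t)$ and $\mathbb ES_t^{-1}\lesssim1/R$. For the long-run bound, take expectations in the first inequality of (6) and use $\mathbb Eg_t\lesssim1/\kappa$ for $t\ge n$.

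**Lower bound.** Suppose $A^2\le\sqrt R\le L$, and again use identical channels. Take $p_0=0$, let the $\lambda_t$ be independent and uniform on $[0,\sqrt R]$, and let $m_t$ be an endpoint of $[0,A]$ farthest from $\mu_{t-1}$. This stream has fresh noise $R$.

Both $p_{t-1}$ and $\lambda_t+\ell(d_t)$ lie in $[0,\frac32\sqrt R]$. Thus $|\nu_t|\le\frac32\sqrt R$, which gives $S_t\le\frac94R$ and $g_t\ge4/(9\kappa)$. The density bound gives $\mathbb E\nu_t^2\gtrsim R$, and $d_t^2\ge e^{-2K}A^2/4$. By (12), $g_t^2(\nu_t^2+d_t^2)\le3\Delta_t^2$. Therefore, at every step,

$$\mathbb E\Delta_t^2\gtrsim\frac{R+A^2}{\kappa^2}=\frac r\kappa+\frac{A^2}{\kappa^2}. \qquad\square$$
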